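\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\newcommand{\bb}[1]{\mathbf{#1}}

\title{\bf\Large Matrix GARCH Model: A Short Proof of the QMLE Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The matrix GARCH model of Yu, Li, Jiang and Zhu describes the volatility of a matrix time series through three recursions. Inference for it rests on the consistency and asymptotic normality of the quasi maximum likelihood estimator (QMLE), which they obtained when the observations have moments of order above eight and twelve, respectively. We give a short, self-contained proof of both results in which no derivative of a recursion is computed. It combines Cauchy's inequality with the observation that, away from the true parameter, the criterion needs only a lower bound. For a stationary, ergodic and identifiable model with a compact parameter space on which the recursions are stable, we obtain strong consistency with no moment assumption on the observations. Asymptotic normality follows if, in addition, the true parameter is interior, the expected Hessian is invertible and the innovations have a finite fourth moment.
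\end{abstract}

\section{Introduction}\label{sec:intro}

Financial returns are often indexed by two classifications, such as sector and market, and their volatility changes along both. To model this, \citet{YLJZ} introduce the matrix GARCH model. Its conditional covariance matrix is the Kronecker product of two trace-normalized BEKK matrices \citep{EK}, scaled by a univariate GARCH process \citep{B}. Their main theoretical result is that the Gaussian QMLE is consistent if $E\|\bb X_t\|^{8+s}<\infty$ and asymptotically normal if $E\|\bb X_t\|^{12+6s}<\infty$, under regularity conditions that involve the same $s>0$. They suggest that a finer analysis might lower these orders.

For related models, asymptotic normality is usually proved by expanding the score equation. This has been done for multivariate GARCH models by \citet{CL} under eighth moments, by \citet{HP} under sixth moments, and by \citet{BW} under a contraction condition that yields fourth moments. The closest recent work is \citet{GJ} on a tensor BEKK model, where local suprema of the first two derivatives of the covariance matrix are controlled under sixth moments. The usual scheme is laborious for two reasons. First, the Hessian must be dominated on a whole neighbourhood of the true parameter, which means differentiating every recursion and bounding each resulting product. Second, the effect of the initial values must be bounded for the criterion, for its gradient and for its Hessian. Both tasks grow in the matrix GARCH model, whose covariance matrix has five factors and whose trace normalization removes the usual lower bound on the eigenvalues.

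In this paper, we avoid both tasks. We first write all three recursions in one form $\bb G_t\bb G_t'$. This shows that a change $h$ of the parameter, even a complex one, changes the covariance matrix by a relative amount of order $u=\xi_t\|h\|$ as long as $u$ is small, where $\xi_t$ is a single square integrable variable. For small $u$, Cauchy's inequality then bounds all Taylor terms of the criterion at once. For large $u$, we discard the nonnegative quadratic form in the criterion and keep a lower bound. Next, we compare the values of the criterion at the QMLE and at the minimizer of its quadratic approximation. The lower bound suffices for this, and the initial values enter only through the estimate already needed for consistency. No uniform law of large numbers is used. As a by-product, the moment conditions on $\bb X_t$ and one technical assumption of \citet{YLJZ} can be dropped, provided that the innovations have a finite fourth moment in the normality theorem.

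Several ingredients are classical. The consistency argument is that of \citet{W}, as used for GARCH models by \citet{FZ}. The comparison of two criterion values is a standard device of M-estimation; see \citet[Chapter VII]{P} and \citet[proof of Theorem 5.23]{V}. Our way of comparing positive definite matrices is the metric of \citet{Th}, and analyticity has been used in likelihood theory before, for example by \citet{S}. The main contribution here is the one-sided expansion in Lemma~\ref{lem:key}. We refer throughout to the 2023 preprint of \citet{YLJZ}. Its proofs are in a separate supplement that we have not seen, so the comparison of methods above is with the usual scheme.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:qmle} states the two main theorems. Section~\ref{sec:check} records a consequence for residual autocorrelations, and Section~\ref{sec:end} concludes. The Appendix contains all proofs.

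We write $|\bb A|$, $\tr(\bb A)$, $\rho(\bb A)$ and $\|\bb A\|$ for the determinant, trace, spectral radius and Frobenius norm, and $\bb I$ for an identity matrix. A prime denotes transposition, without conjugation in the complex case. For real symmetric matrices, $\bb A\le\bb B$ means that $\bb B-\bb A$ is positive semidefinite.

\section{Matrix GARCH Model}\label{sec:model}

Let $\{\bb X_t\}_{t\in\mathbb Z}$ be a series of $m\times n$ matrices and $\mathcal F_t=\sigma(\bb X_s;s\le t)$. The model is
\[
\bb X_t=\bb U_t^{1/2}\bb Z_t\bb V_t^{1/2},\qquad
\bb U_t=\frac{y_t\bb S_{1,t}}{\tr(\bb S_{1,t})},\qquad
\bb V_t=\frac{\bb S_{2,t}}{\tr(\bb S_{2,t})},
\]
where
\begin{align*}
\bb S_{1,t}&=\bb A_0\bb A_0'+\bb A_1\bb X_{t-1}\bb X_{t-1}'\bb A_1'+\bb A_2\bb S_{1,t-1}\bb A_2',\\
\bb S_{2,t}&=\bb B_0\bb B_0'+\bb B_1\bb X_{t-1}'\bb X_{t-1}\bb B_1'+\bb B_2\bb S_{2,t-1}\bb B_2',\\
y_t&=w+\alpha\|\bb X_{t-1}\|^2+\beta y_{t-1}.
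\end{align*}
The vectors $z_t=\vect(\bb Z_t)$ are i.i.d.\ with mean zero and covariance matrix $\bb I$, and $z_t$ is independent of $\mathcal F_{t-1}$. The matrices $\bb A_0$ and $\bb B_0$ are lower triangular with nonnegative diagonal and first entry one, $w>0$, and $\alpha,\beta\ge0$. The free parameters form a vector $\theta\in\mathbb R^p$ with true value $\theta_0$.

Each of the three recursions is an instance of
\begin{equation}\label{eq:rec}
\bb H_t=\bb D_0\bb D_0'+\bb D_1\bb Y_{t-1}\bb Y_{t-1}'\bb D_1'+\bb D_2\bb H_{t-1}\bb D_2',
\end{equation}
with $(\bb D_0,\bb D_1,\bb D_2,\bb Y_t)$ equal to
\[
(\bb A_0,\bb A_1,\bb A_2,\bb X_t),\qquad(\bb B_0,\bb B_1,\bb B_2,\bb X_t')\qquad\text{or}\qquad(\sqrt w,\sqrt\alpha,\sqrt\beta,\vect(\bb X_t)').
\]
A statement in this notation always refers to all three cases. Run from the infinite past at a parameter $\theta$, recursion \eqref{eq:rec} gives
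\begin{equation}\label{eq:gram}
\bb H_t(\theta)=\bb G_t(\theta)\bb G_t(\theta)',\qquad
\bb G_t(\theta)=\big[\,\bb D_2^k\bb D_0,\ \ \bb D_2^k\bb D_1\bb Y_{t-1-k}\,\big]_{k\ge0},
\end{equation}
where the infinitely many blocks are placed side by side. Put
\begin{equation}\label{eq:sigma}
\bb\Sigma_t(\theta)=\frac{y_t(\theta)\,\bb S_{2,t}(\theta)\otimes\bb S_{1,t}(\theta)}{\tr\bb S_{1,t}(\theta)\,\tr\bb S_{2,t}(\theta)},
\qquad \bb\Sigma_t=\bb\Sigma_t(\theta_0).
\end{equation}
The model then reads $\vect(\bb X_t)=\bb\Sigma_t^{1/2}z_t$.

\section{Quasi Maximum Likelihood Estimation}\label{sec:qmle}

Let $\Theta\subset\mathbb R^p$ be a compact set of parameters containing $\theta_0$. Define
\[
q_t(\theta)=\vect(\bb X_t)'\bb\Sigma_t(\theta)^{-1}\vect(\bb X_t),\qquad
l_t(\theta)=\tfrac12\{\log|\bb\Sigma_t(\theta)|+q_t(\theta)\},
\]
and $L_T=T^{-1}\sum_{t=1}^Tl_t$. A tilde marks the same quantities computed from the initial values $\bb X_0=\bb 0$ and $\widetilde{\bb H}_0=\bb 0$. The QMLE $\widehat\theta$ is any measurable minimizer of $\widetilde L_T$ over $\Theta$. This definition requires $\bb A_0$ and $\bb B_0$ to be nonsingular on $\Theta$, because $\widetilde l_1$ involves the inverse of $\bb B_0\bb B_0'\otimes\bb A_0\bb A_0'$. Nonsingularity is therefore part of the setting.

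We use three assumptions.

\begin{assumption}\label{a1}
The observed process is ergodic and strictly stationary.
\end{assumption}

\begin{assumption}\label{a2}
The only $\theta\in\Theta$ with $\bb\Sigma_t(\theta)=\bb\Sigma_t$ almost surely is $\theta_0$.
\end{assumption}

\begin{assumption}\label{a3}
For every $\theta\in\Theta$, the numbers $\rho(\bb A_1\otimes\bb A_1+\bb A_2\otimes\bb A_2)$, $\rho(\bb B_1\otimes\bb B_1+\bb B_2\otimes\bb B_2)$ and $\alpha+\beta$ are less than one.
\end{assumption}

These are Assumptions 3.1, 3.2 and 3.3(i) of \citet{YLJZ}. Their Assumption 3.3(ii), which links $\|\bb A_2\|$, $\|\bb B_2\|$ and $\beta$ to the moment exponent $s$, is not needed.

\begin{theorem}\label{th1}
Under Assumptions \ref{a1}--\ref{a3}, $\widehat\theta\to\theta_0$ almost surely as $T\to\infty$.
\end{theorem}

When $\theta_0$ is interior, let $g_t$ and $\bb J_t$ be the gradient and Hessian of $l_t$ at $\theta_0$.

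\begin{theorem}\label{th2}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\theta_0$ lie in the interior of $\Theta$, and let $E\|\bb Z_t\|^4<\infty$. Then $\mathcal C_0=E\bb J_t$ and $\mathcal C_1=E(g_tg_t')$ are finite. If $\mathcal C_0$ is invertible, then
\[
\sqrt T(\widehat\theta-\theta_0)=-\mathcal C_0^{-1}\frac1{\sqrt T}\sum_{t=1}^Tg_t+o_p(1)
\ \stackrel{d}{\to}\ \mathrm N(0,\mathcal C_0^{-1}\mathcal C_1\mathcal C_0^{-1}).
\]
\end{theorem}

These statements contain Theorems 1 and 2 of \citet{YLJZ}. Indeed, independence gives $E\|\bb X_t\|^4\ge E\{\lambda_{\min}(\bb\Sigma_t)^2\}\,E\|\bb Z_t\|^4$, and the smallest eigenvalue $\lambda_{\min}(\bb\Sigma_t)$ is positive. Hence their moment condition implies $E\|\bb Z_t\|^4<\infty$.

\section{Model Diagnostic Checking}\label{sec:check}

The same estimates give the limit law behind the portmanteau test of \citet{YLJZ}. Let $e_t=\|\bb Z_t\|^2-mn$, $\kappa=Ee_t^2$ and $\widehat e_t=\widetilde q_t(\widehat\theta)-mn$. For a fixed $L\ge1$, let $\widehat R$ be the vector with entries
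\[
\widehat R_l=\sum_{t=l+1}^T\widehat e_t\widehat e_{t-l}\Big/\sum_{t=1}^T\widehat e_t^{\,2},\qquad l=1,\dots,L.
\]
Let $d_t$ be the gradient of $q_t$ at $\theta_0$, and let $\bb M$ and $\bb N$ be the $L\times p$ matrices whose $l$th rows are $-E(e_{t-l}d_t')$ and $-E(e_te_{t-l}d_t')$.

\begin{theorem}\label{th3}
If all conditions of Theorem \ref{th2} hold and $\kappa>0$, then $\sqrt T\widehat R\stackrel{d}{\to}\mathrm N(0,\bb\Omega)$, where
\[
\kappa^2\bb\Omega=\kappa^2\bb I-\tfrac12\big(\bb N\mathcal C_0^{-1}\bb M'+\bb M\mathcal C_0^{-1}\bb N'\big)+\bb M\mathcal C_0^{-1}\mathcal C_1\mathcal C_0^{-1}\bb M'.
\]
\end{theorem}

In Theorem 3 of the preprint, the first term on the right is $\{\sum_{i,j}\mathrm{Var}(\bb Z_{t,ij}^2)\}^2\,\bb I$. The two expressions agree when the squared entries of $\bb Z_t$ are uncorrelated, as in the Gaussian case. In general the term has to be $\kappa^2\bb I$.

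\section{Concluding Remarks}\label{sec:end}

We have derived the asymptotics of the matrix GARCH QMLE from the factorization \eqref{eq:gram} and a one-sided quadratic expansion. The high moments in the usual scheme serve to dominate the criterion and its derivatives away from $\theta_0$, and a minimizer can be located without such domination. We have assumed stationarity and identifiability, as \citet{YLJZ} do. We have not studied the estimation of $\mathcal C_0$, $\mathcal C_1$ and $\bb\Omega$ under the weaker moment conditions.

\appendix
\section{Appendix: Proofs}

Assumptions \ref{a1}--\ref{a3} are in force. The letter $C$ denotes finite nonrandom constants that do not depend on $t$, $T$, $k$ or the point $\theta$. Besides the ergodic theorem and elementary analysis, we use the central limit theorem of \citet{Bi}: if $\{v_t\}$ is a stationary, ergodic, square integrable sequence of martingale differences, then $T^{-1/2}\sum_{t=1}^Tv_t\stackrel{d}{\to}\mathrm N(0,Ev_tv_t')$. The sequences to which we apply these two theorems are fixed measurable functions of $(\bb X_t,\bb X_{t-1},\dots)$, and so are stationary and ergodic.

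\subsection{Preliminaries}

The $k$th iterate of the map $\bb P\mapsto\bb D_1\bb P\bb D_1'+\bb D_2\bb P\bb D_2'$ at $\bb I$ dominates $\bb D_2^k(\bb D_2^k)'$, and it tends to zero by Assumption~\ref{a3}. So $\rho(\bb D_2)<1$, and by compactness there is $b<1$ with $\rho(\bb D_2)<b$ on $\Theta$. The formula $\bb D_2^k=(2\pi i)^{-1}\oint_{|\lambda|=b}\lambda^k(\lambda\bb I-\bb D_2)^{-1}d\lambda$ gives
\begin{equation}\label{eq:geo}
\|\bb D_2^k\|\le Cb^k
\end{equation}
on every compact set of real or complex matrices with $\rho(\bb D_2)<b$. Define
\[
\xi_t=1+\sum_{k\ge0}b^k\|\bb X_{t-1-k}\|,\qquad \nu_t=1+\|z_t\|^2.
\]
These two variables are independent, since $\xi_t$ is $\mathcal F_{t-1}$-measurable.

\begin{lemma}\label{lem:mom}
$E\xi_t^2<\infty$, and $\max_{1\le t\le T}\xi_t=o(\sqrt T)$ almost surely.
\end{lemma}

\begin{proof}
By Minkowski's inequality and the Borel--Cantelli lemma, it suffices to show that $E\|\bb X_t\|^2<\infty$. (Under the hypotheses of \citet{YLJZ} this is given.) At $\theta_0$ we have $E(\|\bb X_t\|^2\mid\mathcal F_{t-1})=\tr\bb\Sigma_t=y_t$. Hence $E(y_k\mid\mathcal F_{-1})\le\mu+(\alpha+\beta)^ky_0$ for $k\ge0$, where $\mu=w/(1-\alpha-\beta)$. For $x>0$, stationarity and Jensen's inequality give
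\[
E\min(y_0,x)=E\min(y_k,x)\le E\min\{\mu+(\alpha+\beta)^ky_0,\,x\}.
\]
Letting $k\to\infty$ and then $x\to\infty$ yields $E\|\bb X_0\|^2=Ey_0\le\mu$.
\end{proof}

For positive definite matrices, write $\bb P\approx_\epsilon\bb Q$ if $e^{-\epsilon}\bb Q\le\bb P\le e^\epsilon\bb Q$. This relation passes to traces and inverses, and the $\epsilon$'s add under Kronecker products. As \eqref{eq:sigma} has five factors, we obtain the following rule.

\begin{quote}
\textbf{Comparison rule.} If $\bb S_{1,t}(\theta)$, $\bb S_{2,t}(\theta)$ and $y_t(\theta)$ are each changed within $\approx_\epsilon$, then $\bb\Sigma_t(\theta)$ changes within $\approx_{5\epsilon}$. So $\log|\bb\Sigma_t(\theta)|$ changes by at most $5mn\epsilon$, and $q_t(\theta)$ by a factor in $[e^{-5\epsilon},e^{5\epsilon}]$.
\end{quote}

By \eqref{eq:geo}, the series \eqref{eq:gram} converges uniformly on $\Theta$, and
\begin{equation}\label{eq:H}
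C^{-1}\bb I\le\bb D_0\bb D_0'\le\bb H_t(\theta)\le C\xi_t^2\,\bb I.
\end{equation}
Thus $l_t$ is continuous on $\Theta$. Comparison with identity matrices, with $\epsilon=\log(C\xi_t^2)$, gives
\begin{equation}\label{eq:crude}
\big|\log|\bb\Sigma_t(\theta)|\big|\le C\xi_t,\qquad q_t(\theta)\le C\xi_t^{10}\|\bb X_t\|^2\le C\xi_t^{10}\xi_{t+1}^2\qquad(\theta\in\Theta).
\end{equation}

\begin{lemma}\label{lem:init}
$\sum_{t\ge1}\sup_\Theta\big(|\widetilde l_t-l_t|+|\widetilde q_t-q_t|\big)<\infty$ almost surely. In particular, $\Delta_T=T(\widetilde L_T-L_T)$ almost surely converges uniformly on $\Theta$ to a continuous function.
\end{lemma}

\begin{proof}
For $t\ge1$ we have $\widetilde{\bb H}_t\ge\bb D_0\bb D_0'$ and $\bb H_t-\widetilde{\bb H}_t=\bb D_2^{t-1}(\bb H_1-\bb D_0\bb D_0')(\bb D_2^{t-1})'$. By \eqref{eq:geo} and \eqref{eq:H}, $\widetilde{\bb H}_t\approx_{\epsilon_t}\bb H_t$ with $\epsilon_t=C\xi_1^2b^{2t}$. By the comparison rule and \eqref{eq:crude}, the $t$th summand is at most $C\epsilon_t+C(e^{5\epsilon_t}-1)\xi_t^{10}\xi_{t+1}^2$. This is almost surely $O(t^6b^{2t})$ by Lemma~\ref{lem:mom}.
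\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Let $\bb\Gamma_t(\theta)=\bb\Sigma_t^{-1/2}\bb\Sigma_t(\theta)\bb\Sigma_t^{-1/2}$ and $f_t(\theta)=l_t(\theta)-l_t(\theta_0)$. Then $q_t=z_t'\bb\Gamma_t^{-1}z_t$, and
\begin{equation}\label{eq:f}
f_t=\tfrac12\{\log|\bb\Gamma_t|+z_t'(\bb\Gamma_t^{-1}-\bb I)z_t\}.
\end{equation}
Conditioning on $\mathcal F_{t-1}$ replaces $z_tz_t'$ by $\bb I$, and turns $f_t$ into
\[
\varphi_t=\tfrac12\{\log|\bb\Gamma_t|+\tr(\bb\Gamma_t^{-1}-\bb I)\}.
\]
Since $\log x+1/x-1>0$ for positive $x\ne1$, we have $\varphi_t\ge0$, with equality exactly when $\bb\Gamma_t=\bb I$. By \eqref{eq:crude}, $f_t$ has the integrable lower bound $-C\xi_t-\nu_t$ on $\Theta$. Assumption~\ref{a2} now gives $Ef_t(\theta)=E\varphi_t(\theta)\in(0,\infty]$ for $\theta\ne\theta_0$.

By continuity and monotone convergence, every $\theta\ne\theta_0$ has a neighbourhood $O$ in $\Theta$ with $E\inf_Of_t>0$. The ergodic theorem then gives $\inf_O\sum_{t=1}^Tf_t\to\infty$ almost surely. For $\epsilon>0$, finitely many such neighbourhoods cover $\{\theta\in\Theta:\|\theta-\theta_0\|\ge\epsilon\}$. On the other hand, the definition of $\widehat\theta$ gives $\sum_{t=1}^Tf_t(\widehat\theta)\le\Delta_T(\theta_0)-\Delta_T(\widehat\theta)$, and the right side is bounded by Lemma~\ref{lem:init}. So almost surely $\|\widehat\theta-\theta_0\|<\epsilon$ for all large $T$.\qed

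\subsection{Proof of Theorem \ref{th2}}

Define the Taylor remainder $r_t(h)=f_t(\theta_0+h)-g_t'h-\frac12h'\bb J_th$.

\begin{lemma}\label{lem:key}
Let $\theta_0$ be interior. Then $\|g_t\|\le C\nu_t\xi_t$ and $\|\bb J_t\|\le C\nu_t\xi_t^2$. Moreover, there is a constant $a\in(0,1)$ such that, for real $h$ with $\|h\|\le a$ and $u=\xi_t\|h\|$,
\[
|r_t(h)|\le C\nu_tu^3\quad\text{if }u\le a,\qquad\qquad r_t(h)\ge-C\nu_tu^2\quad\text{if }u>a.
\]
\end{lemma}

\begin{proof}
At an interior point $w$, $\alpha$ and $\beta$ are positive. So there is a closed ball in $\mathbb C^p$ about $\theta_0$, of radius $a_0\le1$, whose real points lie in $\Theta$ and on which the $\bb D_j$ are holomorphic and $\rho(\bb D_2)<b$. By \eqref{eq:geo}, the entries of $\bb D_2^k\bb D_0$ and $\bb D_2^k\bb D_1$ are bounded by $Cb^k$ on this ball. Hence \eqref{eq:gram} converges uniformly there and extends $\bb H_t$ holomorphically. By the Schwarz lemma on complex lines through $\theta_0$, those entries change by at most $Cb^k\|h\|$ between $\theta_0$ and $\theta=\theta_0+h$. Therefore
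\begin{equation}\label{eq:lip}
\|\bb G_t(\theta)-\bb G_t(\theta_0)\|\le C\xi_t\|h\|=Cu\qquad(h\in\mathbb C^p,\ \|h\|\le a_0).
\end{equation}

\emph{Small $u$.} Let $h$ be complex with $u\le a_0$; then $\|h\|\le a_0$, since $\xi_t\ge1$. Write $\bb H_t(\theta_0)^{-1/2}\bb G_t(\theta)=\bb Q+\bb W$, where $\bb Q$ is the value at $\theta_0$. Then $\bb Q\bb Q'=\bb I$, and $\|\bb W\|\le Cu$ by \eqref{eq:H} and \eqref{eq:lip}. So
\[
\bb K:=\bb H_t(\theta_0)^{-1/2}\bb H_t(\theta)\bb H_t(\theta_0)^{-1/2}=(\bb Q+\bb W)(\bb Q+\bb W)'
\]
satisfies $\|\bb K-\bb I\|\le Cu$. The ratio $\tau=\tr\bb H_t(\theta)/\tr\bb H_t(\theta_0)$ satisfies
\[
|\tau-1|=\frac{|\tr\{\bb H_t(\theta_0)(\bb K-\bb I)\}|}{\tr\bb H_t(\theta_0)}\le\|\bb K-\bb I\|\le Cu.
\]
With subscripts $1,2,3$ for the three recursions, \eqref{eq:sigma} gives $\bb\Gamma_t(\theta)=\bb K_3\otimes\bb K_2\otimes\bb K_1/(\tau_1\tau_2)$. Thus there is a nonrandom $a\in(0,a_0/2]$ such that $\bb\Gamma_t$ is holomorphic, with $\|\bb\Gamma_t-\bb I\|\le1/2$, on the complex ball $u<2a$. On that ball, the power series in $\bb\Gamma_t-\bb I$ for $\bb\Gamma_t^{-1}$ and for $\log|\bb\Gamma_t|=\tr\log\bb\Gamma_t$ show that $f_t$ and $q_t$ are holomorphic and bounded by $C\nu_t$. Cauchy's inequality for $\lambda\mapsto f_t(\theta_0+\lambda h)$ on the disc $|\lambda|<2a/u$ gives, for every $h\ne0$ and $k\ge1$,
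\begin{equation}\label{eq:cauchy}
\left|\frac1{k!}\frac{d^k}{d\lambda^k}f_t(\theta_0+\lambda h)\Big|_{\lambda=0}\right|\le C\nu_t\Big(\frac u{2a}\Big)^k,
\end{equation}
and likewise for $q_t$. The cases $k=1,2$ bound $g_t$ and $\bb J_t$. Summing over $k\ge3$ bounds $|r_t(h)|$ when $u\le a$.

\emph{Large $u$.} Let $h$ be real with $\|h\|\le a$. For a real unit vector $v$, the numbers $\|\bb G_t(\theta)'v\|$ and $\|\bb G_t(\theta_0)'v\|$ are at least $C^{-1/2}$ by \eqref{eq:H}, and they differ by at most $Cu$ by \eqref{eq:lip}. So their logarithms differ by at most $Cu$, which means that $\bb H_t(\theta)\approx_{Cu}\bb H_t(\theta_0)$. The comparison rule gives $\log|\bb\Gamma_t(\theta)|\ge-Cu$. Dropping $z_t'\bb\Gamma_t^{-1}z_t\ge0$ from \eqref{eq:f}, we get $f_t(\theta)\ge-Cu-\nu_t$. Hence $r_t(h)\ge-C\nu_t(1+u+u^2)$, which gives the claim for $u>a$.
\end{proof}

By Lemmas \ref{lem:mom} and \ref{lem:key} and the independence of $\nu_t$ and $\xi_t$, both $\|\bb J_t\|$ and $\|g_t\|^2$ are integrable. By \eqref{eq:f}, $g_t$ and $\bb J_t$ are affine in $z_tz_t'$ with $\mathcal F_{t-1}$-measurable coefficients. Replacing $z_tz_t'$ by $\bb I$ shows that their conditional means are the gradient and Hessian of $\varphi_t$ at its minimum point $\theta_0$. Hence $E(g_t\mid\mathcal F_{t-1})=0$ and $\mathcal C_0\ge\bb 0$. Being invertible, $\mathcal C_0$ is positive definite. Put
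\[
\bar g=\frac1T\sum_{t=1}^Tg_t,\qquad P_T(h)=\bar g'h+\tfrac12h'\mathcal C_0h,\qquad h^*=-\mathcal C_0^{-1}\bar g,\qquad\widehat h=\widehat\theta-\theta_0.
\]
Then $h^*\to0$ almost surely and $\sqrt Th^*\stackrel{d}{\to}\mathrm N(0,\mathcal C_0^{-1}\mathcal C_1\mathcal C_0^{-1})$. It remains to show that $\widehat h-h^*=o_p(T^{-1/2})$.

For $\|h\|\le a$, the two cases of Lemma~\ref{lem:key} combine to give
\[
\frac1T\sum_{t=1}^Tr_t(h)\ge-C\|h\|^2\omega_T(\|h\|),\qquad
\omega_T(x)=\frac1T\sum_{t=1}^T\nu_t\xi_t^2\min(1,x\xi_t).
\]
If $x_T\to0$ almost surely, then $\omega_T(x_T)\to0$ almost surely. Indeed, its upper limit is at most $E\{\nu_t\xi_t^2\min(1,x\xi_t)\}$ for each rational $x>0$, and this tends to zero with $x$ by dominated convergence. Since $\widehat h\to0$ and $T^{-1}\sum_{t=1}^T\bb J_t\to\mathcal C_0$ almost surely, we obtain
\begin{equation}\label{eq:lower}
L_T(\widehat\theta)-L_T(\theta_0)\ge P_T(\widehat h)-o_p(1)\|\widehat h\|^2.
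\end{equation}
By Lemma~\ref{lem:mom}, $\max_{1\le t\le T}\xi_t\|h^*\|=o_p(1)$. So, with probability tending to one, the first case of Lemma~\ref{lem:key} applies to $h^*$ for all $t\le T$, and $T^{-1}\sum_{t=1}^T|r_t(h^*)|\le C\|h^*\|^2\omega_T(\|h^*\|)$. Thus
\begin{equation}\label{eq:upper}
L_T(\theta_0+h^*)-L_T(\theta_0)=P_T(h^*)+o_p(1/T).
\end{equation}
Finally, $\widehat\theta$ minimizes $\widetilde L_T$, and both $\widehat\theta$ and $\theta_0+h^*$ tend to the interior point $\theta_0$. So Lemma~\ref{lem:init} gives
\begin{equation}\label{eq:min}
L_T(\widehat\theta)-L_T(\theta_0+h^*)\le\{\Delta_T(\theta_0+h^*)-\Delta_T(\widehat\theta)\}/T=o_p(1/T).
\end{equation}
Combining \eqref{eq:lower}--\eqref{eq:min} with $\|\widehat h\|^2\le2\|\widehat h-h^*\|^2+O_p(1/T)$ yields
\[
\tfrac12(\widehat h-h^*)'\mathcal C_0(\widehat h-h^*)=P_T(\widehat h)-P_T(h^*)\le o_p(1)\|\widehat h-h^*\|^2+o_p(1/T).
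\]
As $\mathcal C_0$ is positive definite, $\|\widehat h-h^*\|^2=o_p(1/T)$.\qed

\subsection{Proof of Theorem \ref{th3}}

By \eqref{eq:cauchy} for $q_t$, we have $\|d_t\|\le C\nu_t\xi_t$, so $d_t$ is square integrable. Also, the first-order Taylor remainder of $q_t$ is at most $C\nu_tu^2$ in modulus when $u\le a$. Write $\widehat e_t=e_t+d_t'\widehat h+\eta_t$. By Theorem~\ref{th2} and Lemma~\ref{lem:mom}, $\max_{1\le t\le T}\xi_t\|\widehat h\|\le a$ with probability tending to one. On this event, by Lemma~\ref{lem:init},
\[
\sum_{t=1}^T|\eta_t|\le C\|\widehat h\|^2\sum_{t=1}^T\nu_t\xi_t^2+\sum_{t\ge1}\sup_\Theta|\widetilde q_t-q_t|=O_p(1).
\]
Moreover $\sum_{t=1}^T(d_t'\widehat h)^2=O_p(1)$, and $\max_{1\le t\le T}|e_t|=o_p(\sqrt T)$ because $Ee_t^2<\infty$. Multiplying out gives, for $0\le l\le L$ and sums over $l<t\le T$,
\[
\sum\widehat e_t\widehat e_{t-l}=\sum e_te_{t-l}+\widehat h'\sum(d_te_{t-l}+d_{t-l}e_t)+o_p(\sqrt T).
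\]
For $l=0$ this shows that $T^{-1}\sum\widehat e_t^{\,2}\to\kappa$ in probability. For $l\ge1$ we have $E(d_{t-l}e_t)=0$, so the ergodic theorem and Theorem~\ref{th2} give
\[
\kappa\sqrt T\widehat R=\frac1{\sqrt T}\sum_{t=1}^T(v_t+\bb M\mathcal C_0^{-1}g_t)+o_p(1),\qquad v_t=e_t(e_{t-1},\dots,e_{t-L})'.
\]
The summands are square integrable martingale differences, and $E(v_tv_t')=\kappa^2\bb I$. Since $g_t-d_t/2$ is $\mathcal F_{t-1}$-measurable, $E(v_tg_t')=-\bb N/2$. Their covariance matrix is therefore $\kappa^2\bb\Omega$, and the central limit theorem completes the proof.\qed

\end{document}
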